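# Local Algorithms for Groupwise Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An online predictor has low groupwise regret if, on every group in a family $G$ of overlapping groups, it does nearly as well as the best model for that group. The reduction of Acharya et al. (2023) achieves this with one learner per group, and adds regret of order $\sqrt{T_g\log|G|}$ on a group that appears $T_g$ times. Its prediction for an individual uses only the state of her own groups. We ask whether it helps to consult groups that she does *not* belong to.

Call a learner $r$-local if in each round it accesses only the groups within $r$ steps of the individual's groups in the overlap graph. We show that on sparse overlap graphs this replaces $\log|G|$ by $(\log|G|)^{1/(r+1)}$, and that the exponent is optimal for every $r$. The upper bound is a black-box reduction to external regret. It makes no additional calls to the groups' learners, and its time per round does not depend on $|G|$. The lower bound holds with two hypotheses and two groups per individual. It applies to randomized learners that know the overlap graph, have unlimited computation, and relay information from group to group.

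## 1 Introduction

Suppose that a health system predicts the cost of each arriving patient, and wants its predictions to be accurate for every residential district and every clinic. There are very many such groups. But each patient belongs to only two of them, and each district sends patients to only a few clinics. How much should one clinic's guarantee suffer from the existence of all the others?

Acharya et al. (2023) give a general method for such problems. Each group runs its own no-regret algorithm, and a sleeping-experts algorithm chooses among the recommendations of the current individual's groups. A group that appears $T_g$ times suffers the regret of its own algorithm, plus an *overhead* of order $\sqrt{T_g\log|G|}$. For squared loss, standard aggregation rules reduce the overhead to $O(\log|G|)$.

This method is completely local. To serve a patient, it needs only the records of her district and her clinic. That seems a harmless restriction, since no other group is affected by the prediction. We show that it is not harmless, and we determine what each relaxation of it is worth. Join two groups if they can share a member. A learner is *$r$-local* if, in each round, it reads and writes only the records of groups within distance $r$ of the individual's groups.

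**Theorem 1 (Informal).** *Consider families in which each individual belongs to $O(1)$ groups and each group overlaps $\mathrm{polylog}\,|G|$ others. For every fixed $r\ge0$, the best overhead that $r$-local learners can guarantee on all such families is*

$$(\log|G|)^{\frac1{r+1}}\ \text{ for squared loss},\qquad \sqrt{T_g\,(\log|G|)^{\frac1{r+1}}}\ \text{ for general bounded losses},$$

*up to factors polynomial in $\log\log|G|$ and $\log\log T_g$. The upper bounds come from an efficient reduction to external regret.*

The case $r=0$ says that the overhead of Acharya et al. is essentially optimal for algorithms that consult only the individual's groups, even when overlaps are sparse and known. One further step replaces $\log|G|$ by its square root, and two steps by its cube root. Each additional step gives a strict improvement.

The idea of the algorithm is easiest to see for $r=1$. We charge each *neighborhood* for the total positive regret of its groups, and apply exponential weights to the neighborhoods. An adversary can still concentrate regret $\log|G|$ in one neighborhood, but all the groups there now share this budget. So only about $L$ of them can ever reach regret $(\log|G|)/L$. When a group reaches this threshold, its future rounds are handed to a small separate aggregator. Every group then deals with about $L$ aggregators, and $L=\sqrt{\log|G|}$ balances the two costs. For larger $r$ the budget is shared over larger balls, and nearby groups are made to share aggregators.

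For the lower bound, we turn a local learner with small regret into a fast distributed algorithm for sinkless orientation, which cannot exist. The exact exponent comes from a graph on which the learner can be simulated in very few parallel phases.

Our algorithm must know which groups can overlap, which the algorithm of Acharya et al. need not. Its gains are asymptotic and concern large, sparsely overlapping families. We report no experiments.

### 1.1 Related Work

Blum and Lykouris (2020) introduced groupwise regret and obtained it from sleeping experts (Freund et al., 1997; Blum and Mansour, 2007; Luo and Schapire, 2015). Acharya et al. (2023) made the reduction oracle efficient, and we keep their design of one learner per group. These algorithms are $0$-local. Non-uniform priors can replace $|G|$ by the number of groups seen so far (Mourtada and Maillard, 2017), but this does not exploit sparse overlap. Learning separately on each membership pattern avoids $|G|$, at a cost polynomial in the number of patterns inside a group.

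Deng, Hsu and Liu (2024) avoid enumerating $G$ by using a joint oracle for groups and hypotheses, under restrictions on the contexts. For the batch problem, see Tosh and Hsu (2022) and Okoroafor (2026). Bounds free of $|G|$ are known for i.i.d. group-realizable data (Ardeshir et al., 2026; Bergam, Deng and Hsu, 2026). The latter paper also determines the price of overlapping groups in transductive learning. We know of no earlier trade-off between regret and locality.

Several of our tools come from other areas. Setting aside endangered constraints and treating them in a second phase is Beck's (1991) approach to the Lovász local lemma. Our levels and hosts follow the sampling hierarchy of Thorup and Zwick (2005), with Broder's (1997) min-wise hashing to choose hosts. Our locality model resembles the SLOCAL model of Ghaffari, Kuhn and Maus (2017), where simulation by color classes is standard. The distributed lower bound for sinkless orientation is due to Brandt et al. (2016), and Ghaffari, Harris and Kuhn (2018) study its SLOCAL complexity. Lemma 5 adapts the proof of Balliu et al. (2023), which allows the underlying graph to be known.

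## 2 Model

There are $n=|G|\ge2$ groups. They are the vertices of a known *overlap graph* $\Gamma$ of maximum degree at most $\Delta$, where $\Delta\ge2$. Let $B_j(g)$ be the set of groups within distance $j$ of $g$. Then $|B_j(g)|\le\Delta^j+1$. In each round $t=1,\dots,T$:

1. The learner sees a context $x_t$ and the set $S_t$ of *active* groups, those containing the current individual. This set is a clique of $\Gamma$, possibly empty, of size at most $s$.
2. The learner makes a possibly randomized prediction $\hat y_t$.
3. The learner sees an outcome $y_t$ and suffers loss $\ell(\hat y_t,y_t)\in[0,1]$.

By *squared loss* we mean $\ell(\hat y,y)=(\hat y-y)^2$ with $\hat y,y\in[0,1]$. Let $T_g$ be the number of rounds in which $g$ is active. For a policy $f$ in a benchmark class $H$, the regret of group $g$ is

$$\mathrm{Reg}_g(f)=\mathbb E\sum_{t:\,g\in S_t}\big(\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\big).$$

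**Locality.** A learner is *$r$-local* if its memory consists of one record per group, and in round $t$ it reads and writes only the records in $\bigcup_{g\in S_t}B_r(g)$. It may also use $\Gamma$, $T$, the round number, and a random seed shared by all rounds. There is no limit on computation or on the size of a record. In particular, information can travel arbitrarily far by being copied in successive rounds.

**Meta-experts.** As in Acharya et al. (2023), each group $g$ has an external regret algorithm $\mathcal Z_g$, called its meta-expert, which runs on the rounds in which $g$ is active. Let $\alpha_g(f)$ bound its expected regret against $f$. Its state is part of the record of $g$.

## 3 Groupwise Regret Minimization via Delegation

In a given round, let $q_g$ be the recommendation of $\mathcal Z_g$. The learner *plays* a distribution $p$ on the active groups. For a general loss, it samples $g\sim p$ and predicts $q_g$. For squared loss, it predicts $\sum_g p_gq_g$. In both cases the resulting expected loss $\ell_t(p)$ is convex in $p$. The instantaneous regret of $p$ to $g$ is

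$$\rho_g=\ell_t(p)-\ell(q_g,y_t)\in[-1,1].$$

**Accounts.** An *account* is fed a sequence of instantaneous regrets. It has a *wealth* $w$, initially $1$, and a *stake* $\xi>0$. For squared loss, both equal $e^{R/2}$, where $R$ is the sum of the regrets fed so far. For general losses we use a mixture of Prod updates (Cesa-Bianchi et al., 2007; Koolen and van Erven, 2015):

$$w=\sum_{i\ge1}\frac{1}{i(i+1)}\prod_\rho(1+\eta_i\rho),\qquad \xi=\sum_{i\ge1}\frac{\eta_i}{i(i+1)}\prod_\rho(1+\eta_i\rho).$$

The products run over the regrets fed so far. We take $\eta_i=2^{-i}$ for $i\le1+\log_2T$, and $\eta_i=0$ otherwise.

**The potential.** Fix $r\ge1$ and put

$$\beta=\Delta^r+1,\qquad L=\big\lceil (s\ln(en))^{1/(r+1)}\big\rceil .$$

Every group $g$ has a *main account*, with wealth $w_g$ and stake $\xi_g$. Define

$$F_c=\prod_{g\in B_r(c)}\Big(1+\frac{w_g}{\beta}\Big)^{1/s},\qquad \Phi=\sum_{c\in G}F_c .$$

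Although $\Phi$ is a global quantity, its derivatives are local:

$$\frac{\partial\Phi}{\partial w_g}=\frac1{s(\beta+w_g)}\sum_{c\in B_r(g)}F_c. \tag{1}$$

**Marks and levels.** A group is permanently *marked* once $w_g>\beta e^L$. The *level* of a group $u$ is the largest $j\in\{0,\dots,r-1\}$ such that $B_j(u)$ contains at least $L^j$ marked groups. If there is no such $j$, then $u$ is *free*. Taking $j=0$ shows that a marked group is never free. The *shortlist* $A_j(u)$ consists of the first $L^j$ groups of $B_j(u)$ to be marked, with ties broken in a fixed way.

The algorithm also uses a fixed list $\Omega$ of $\Delta^{O(r)}$ linear orders on $G$. Lemma 3 chooses them so that heavily overlapping shortlists tend to have the same first element.

> **Algorithm 1: $r$-local groupwise regret minimization**
>
> 1. Start a meta-expert and a main account for each group. For each $z\in G$ and $\omega\in\Omega$, open a *pool* $(z,\omega)$ with a separate account for each group in $B_r(z)$.
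> 2. In each round with $S_t\neq\emptyset$, collect the recommendations of the active groups, and then do the following.
>    - **Ordinary round (all active groups are free).** Play $p_g\propto\xi_g\,\partial\Phi/\partial w_g$ on $S_t$. After seeing $y_t$, feed $\rho_g$ to the main account of each active $g$. Mark those whose wealth now exceeds $\beta e^L$.
>    - **Delegated round (otherwise).** Let the *leader* $u$ be an active group of highest level, say $j$. For each $\omega\in\Omega$, let the *host* $z_\omega$ be the first element of $A_j(u)$ under $\omega$. Let $p^\omega$ be the distribution on $S_t$ proportional to the stakes in pool $(z_\omega,\omega)$. Play the average of the $p^\omega$. After seeing $y_t$, feed the instantaneous regrets of $p^\omega$ to the active groups' accounts in pool $(z_\omega,\omega)$.
>    - **Update.** Give $(x_t,y_t)$ to every active meta-expert.

The delegated step is well defined, since $S_t\subseteq B_1(u)\subseteq B_{j+1}(z_\omega)\subseteq B_r(z_\omega)$. When no group is active, the prediction is arbitrary.

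**Theorem 2.** *Let $r\ge1$ and $\Lambda=L\,r^2\ln^2(\Delta+1)$. Algorithm 1 is $r$-local. In each round it runs only the active meta-experts, and performs $\Delta^{O(r)}\log(2T)$ further operations on real numbers. For every sequence, every group $g$ and every $f\in H$,*

$$\mathrm{Reg}_g(f)\le\alpha_g(f)+O\Big(\sqrt{\Lambda\,T_g\ln\ln(T_g+2)}\Big).$$

*For squared loss, $\mathrm{Reg}_g(f)\le\alpha_g(f)+12\Lambda$.*

The proof is in Appendix B. It bounds the overhead of the played distributions on every realized sequence, so the overhead bounds also hold against adaptive adversaries.

**Comparison with Acharya et al. (2023).** Both reductions train the same meta-experts on the same data. Only the aggregation differs. Theirs weights a group by its own past regret. By (1), ours also raises its weight when groups near it have accumulated regret. For fixed $r$ and $s$, and $\Delta=\mathrm{polylog}\,n$, we have $\Lambda=(\log n)^{1/(r+1)+o(1)}$ in place of their $\log n$.

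If individuals belong to many groups, one extra step of radius removes the dependence on $s$. We make no claim about the running time of this variant.

**Theorem 3.** *For every $r\ge2$ and every $s$, some $r$-local learner satisfies the regret bounds of Theorem 2 with $L=\lceil(\ln 2n)^{1/r}\rceil$.*

## 4 Applications of the Reduction

### 4.1 Online Linear Regression

Let $x_t\in[0,1]^d$ and $y_t\in[0,1]$, and let $H$ consist of the maps $x\mapsto\langle\theta,x\rangle$. Over $T_g$ rounds, the forecaster of Azoury and Warmuth (2001) and Vovk (2001) has regret at most $\|\theta\|_2^2+d\ln(1+T_g)$. Clipping its predictions to $[0,1]$ does not increase its loss.

**Corollary 1.** *For every $r\ge1$ there is an $r$-local algorithm, using $\mathrm{poly}(d,\Delta^r,\log T)$ operations per round, whose regret on each group $g$ against each $\theta\in\mathbb R^d$ is at most*

$$\|\theta\|_2^2+d\ln(1+T_g)+O\Big(r^2\log^2\Delta\cdot(s\log n)^{1/(r+1)}\Big).$$

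The last term is $O(\sqrt{T_g\log n})$ in Acharya et al. (2023), and $O(\log n)$ with the standard specialist algorithm for squared loss.

### 4.2 Online Classification and Online Linear Optimization

Theorem 2 uses nothing about the meta-experts except their regret bounds. It therefore applies to the oracle-efficient classifiers of Syrgkanis et al. (2016), for small separator sets and for the transductive setting. It also applies to Follow the Perturbed Leader (Kalai and Vempala, 2005) with losses scaled to $[0,1]$, and hence to online shortest paths. In each case the number of optimization oracle calls is unchanged, and the additive term $\sqrt{T_g\log n}$ becomes the overhead in Theorem 2.

## 5 Lower Bound

The lower bound concerns regret itself, and does not assume that the learner uses meta-experts. Let $H$ consist of the constants $0$ and $1$. These are linear regressors when $d=1$ and $x_t=1$. A group in isolation can achieve regret $O(1)$ against this class for squared loss. It can achieve $O(\sqrt{T_g})$ for the absolute loss $|\hat y-y|$, which is the expected error of a randomized binary classifier.

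**Theorem 4.** *Let $r\ge0$, let $D\ge3$ be odd, and suppose that*

$$\ln n\ge16(r+1)D^{r+1}\ln D.$$

*There is an overlap graph with $n$ groups and maximum degree $D$ on which the following hold for every $r$-local learner, with $s=2$.*

1. *For squared loss, there are a sequence, a group $g$ and an $f\in H$ with $\mathrm{Reg}_g(f)\ge D/8$.*
2. *For absolute loss and every integer $m\ge1$, there are a sequence, a group $g$ with $m\le T_g\le Dm$, and an $f\in H$ with $\mathrm{Reg}_g(f)\ge\frac14\sqrt{DT_g}$.*

The proof is in Appendix D. The difficulty of these instances is due to locality. Fix $r$ and take the smallest permitted $n$. On the same graph, Theorem 2 gives an $(r+1)$-local learner whose squared-loss regret is $D^{(r+1)/(r+2)}\,\mathrm{polylog}\,D$.

To combine the two bounds, consider squared loss, the class $H$ above, and $s=2$. Let $V(n,\Delta,r)$ be the minimax groupwise regret of $r$-local learners. We take the worst case over horizons and over overlap graphs with $n$ groups and degree at most $\Delta$.

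**Corollary 2.** *There are absolute constants $c,C>0$ such that for all $n\ge2$, $\Delta\ge3$ and $r\ge0$,*

$$c\,\min\Big\{\Delta,\Big(\frac{\ln n}{\ln\Delta}\Big)^{\frac1{r+1}}\Big\}\ \le\ V(n,\Delta,r)\ \le\ C\,\min\Big\{\Delta,\ (r+1)^2\ln^2\Delta\cdot(\ln n)^{\frac1{r+1}}\Big\}.$$

For example, let $\Delta=\lceil\ln n\rceil$. Then a radius of order $\log\log n/\log\log\log n$ is necessary and sufficient for regret $\mathrm{poly}(\log\log n)$.

Two gaps remain. The bounds differ by factors polynomial in $r$ and $\log\Delta$. Also, when $s$ is unrestricted, Theorems 3 and 4 only place the exponent of $\log n$ between $1/(r+1)$ and $1/r$.

## References

- K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, J. Ziani. Oracle efficient algorithms for groupwise regret. arXiv:2310.04652, 2023.
- N. Ardeshir, S. Deng, D. Hsu, J. Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.
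- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- A. Balliu et al. Sinkless orientation made simple. SOSA, 2023.
- J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 1991.
- N. Bergam, S. Deng, D. Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.
- A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- S. Brandt et al. A lower bound for the distributed Lovász local lemma. STOC, 2016.
- A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
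- S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287, 2024.
- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- M. Ghaffari, D. Harris, F. Kuhn. On derandomizing local distributed algorithms. FOCS, 2018.
- M. Ghaffari, F. Kuhn, Y. Maus. On the complexity of local distributed graph problems. STOC, 2017.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
- H. Luo, R. Schapire. Achieving all with no parameters: AdaNormalHedge. COLT, 2015.
- J. Mourtada, O.-A. Maillard. Efficient tracking of a growing number of experts. ALT, 2017.
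- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- V. Syrgkanis, A. Krishnamurthy, R. Schapire. Efficient algorithms for adversarial contextual learning. ICML, 2016.
- M. Thorup, U. Zwick. Approximate distance oracles. *JACM*, 2005.
- C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

## A Organization

Appendices B and C prove the upper bounds, Theorems 2 and 3. Appendix D proves Theorem 4 and can be read independently. Appendix E proves Corollary 2.

## B Proof of Theorem 2

We first record the standard properties of accounts. Let $\phi(\rho)=e^{\rho/2}-1$ for squared loss, and $\phi(\rho)=\rho$ for general losses. Put $\lambda(\tau)=2\ln(2+\log_2\tau)$.

**Lemma 1.**

*(a) Feeding $\rho$ to an account changes its wealth by $\xi\phi(\rho)$. The wealth stays positive and at most doubles.*

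*(b) The instantaneous regrets of any distribution $p$ satisfy $\sum_gp_g\phi(\rho_g)\le0$.*

*(c) Suppose an account has been fed $\tau$ regrets with sum $R$, where $1\le\tau\le T$. Suppose its wealth is at most $e^a$, where $a\ge0$. Then $R\le2a$ for squared loss, and $R\le3\sqrt{\tau(a+\lambda(\tau))}$ for general losses.*

*Proof.* Part (a) follows from the definitions and $|\rho|\le1$.

For general losses, the sum in (b) is zero. For squared loss, the map $q\mapsto e^{-(q-y)^2/2}$ is concave on $[0,1]$. Hence $\sum_gp_ge^{-(q_g-y)^2/2}\le e^{-\ell_t(p)/2}$, which is (b).

Part (c) is immediate for squared loss. For general losses, let $a'=a+\lambda(\tau)\ge1$. If $a'\ge\tau/4$, then $R\le\tau\le2\sqrt{\tau a'}$. Otherwise choose $i$ with

$$\tfrac12\sqrt{a'/\tau}<2^{-i}\le\sqrt{a'/\tau}.$$

Then $1\le i\le1+\frac12\log_2\tau$. So $\eta_i=2^{-i}$ and $\ln(i(i+1))\le\lambda(\tau)$. Keep only the $i$-th term of the wealth, and use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. This gives $\eta_iR-\eta_i^2\tau\le a'$, and so $R\le a'/\eta_i+\eta_i\tau\le3\sqrt{\tau a'}$. ∎

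**Lemma 2 (Marks are sparse).** *At all times, every ball $B_r(c)$ contains fewer than $L^r$ marked groups. Every main account has wealth at most $2\beta e^L$, and every pool account has wealth at most $\beta$.*

*Proof.* Consider an ordinary round. As a function of the active wealths, each $F_c$ is a positive constant times a product of at most $s$ positive affine functions, each raised to the power $1/s$. Such a product is concave, and therefore so is $\Phi$. By Lemma 1(a), the change in $\Phi$ is at most

$$\sum_{g\in S_t}\frac{\partial\Phi}{\partial w_g}\,\xi_g\,\phi(\rho_g).$$

This is a positive multiple of $\sum_gp_g\phi(\rho_g)$, which is nonpositive by Lemma 1(b). Other rounds leave $\Phi$ unchanged. Initially $F_c\le(1+1/\beta)^\beta\le e$. Hence $\Phi\le en$ at all times.

A marked group is not free, so it takes no further part in ordinary rounds. Its main wealth therefore stays above $\beta e^L$. Every factor of $F_c$ is at least $1$. If $B_r(c)$ contained $L^r$ marked groups, we would have

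$$F_c>\exp(L^{r+1}/s)\ge en,$$

a contradiction.

A main account is updated only while its wealth is at most $\beta e^L$, and an update at most doubles it. This gives the second claim.

A pool plays in proportion to its stakes. By Lemma 1(a) and (b), its total wealth never increases. That total is initially at most $\beta$. ∎

We now choose $\Omega$. Color the groups with $P=\beta^2$ colors so that the groups in each ball $B_r(c)$ have distinct colors. A greedy coloring does this, because $|B_{2r}(g)|\le\beta^2$. An order on the colors induces an order on the groups, with ties broken arbitrarily.

**Lemma 3.** *There is a list $\Omega$ of $N=P(\Delta+1)^3$ orders on the colors with the following property. Take any family of at most $\Delta+1$ sets of colors, all of the same size $a\ge1$, whose union has at most $La$ elements. Averaged over $\omega\in\Omega$, the number of distinct first elements of these sets is at most $L\ln(\Delta+1)+2$.*

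*Proof.* Fix a family. Order the colors by independent uniform keys in $[0,1]$, and call a key small if it is at most $\ln(\Delta+1)/a$. The expected number of small keys in the union is at most $L\ln(\Delta+1)$. Each set has no small key with probability at most $1/(\Delta+1)$. A first element either has a small key or comes from a set with no small key. So the expected number of distinct first elements is at most $L\ln(\Delta+1)+1$.

This number lies in $[0,\Delta+1]$. Draw $N$ independent orders. By Hoeffding's inequality, the average exceeds its expectation by more than $1$ with probability at most $e^{-2P(\Delta+1)}$. There are at most $2^{P(\Delta+1)}$ families. Thus a random list works for all of them with probability at least $1-e^{-P(\Delta+1)}$. ∎

The coloring and the list are chosen once, before the first round.

**Lemma 4 (Each group meets few hosts).** *Fix a group $g$. Let $K_\omega$ be the number of distinct hosts $z_\omega$ over all delegated rounds in which $g$ is active. The average of $K_\omega$ over $\Omega$ is at most $K:=3rL\ln(\Delta+1)$.*

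*Proof.* Fix $j\in\{0,\dots,r-1\}$. Consider the delegated rounds in which $g$ is active and the leader has level $j$, and suppose there is at least one. Let $M$ be the set of marked groups in $B_{j+1}(g)$ at the last such round.

We claim that $|M|<L^{j+1}$. If $j=r-1$, this is Lemma 2. If $j<r-1$ and the claim failed, then $g$ would have level at least $j+1$ in that round. This contradicts the choice of the leader.

Every leader $u$ of one of these rounds lies in $B_1(g)$, so there are at most $\Delta+1$ of them. The shortlist $A_j(u)$ never changes once it is defined, and it has size $L^j$. It is contained in $M$, because $B_j(u)\subseteq B_{j+1}(g)$ and marks are permanent. The groups of $M$ lie in $B_r(g)$, so they have distinct colors.

By Lemma 3, these rounds use on average at most $L\ln(\Delta+1)+2\le3L\ln(\Delta+1)$ hosts. Summing over $j$ proves the lemma. ∎

**Regret.** Fix a realization of the meta-experts' recommendations, and a group $g$ with $T_g\ge1$. Its overhead is

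$$O_g=\sum_{t:\,g\in S_t}\big(\ell_t(p_t)-\ell(q_{g,t},y_t)\big),$$

where $p_t$ is the distribution played in round $t$. Let $R^0$ be the sum of the regrets fed to the main account of $g$. Let $R^{z,\omega}$ be the corresponding sum for its account in pool $(z,\omega)$. By convexity of $\ell_t$,

$$O_g\le R^0+\frac1N\sum_{\omega\in\Omega}\sum_zR^{z,\omega}. \tag{2}$$

For each $\omega$, only $K_\omega$ of these pool accounts are ever fed, and together they are fed at most $T_g$ times. Since $\ln\beta\le r\ln(\Delta+1)$, we have

$$L+\ln(2\beta)\le3\Lambda,\qquad K\le K\ln\beta\le3\Lambda .$$

For squared loss, we apply Lemmas 1(c), 2 and 4 to (2) and obtain

$$O_g\le2\big(L+\ln(2\beta)\big)+2K\ln\beta\le12\Lambda.$$

For general losses, write $\lambda=\lambda(T_g)$. Lemmas 1(c) and 2 give $R^0\le3\sqrt{T_g(3\Lambda+\lambda)}$. Together with the Cauchy–Schwarz inequality, they also give

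$$\sum_zR^{z,\omega}\le3\sqrt{K_\omega T_g(\ln\beta+\lambda)}.$$

Average over $\omega$, using Lemma 4 and concavity of the square root. We obtain

$$O_g\le6\sqrt{3\Lambda(1+\lambda)T_g}.$$

Taking expectations and adding the regret of $\mathcal Z_g$ proves both regret bounds.

**Locality and running time.** The record of a group $c$ holds its meta-expert, its main account, the number $F_c$, and the pools $(c,\omega)$. It also lists the marked groups of $B_r(c)$ in order of marking.

An ordinary round evaluates (1) for each active $g$. It then updates $F_c$ and the list of marks for each $c\in B_r(g)$. A delegated round reads levels and shortlists from the active records, and accesses pools within distance $r-1$ of the leader. So the algorithm is $r$-local.

There are at most $\Delta+1$ active groups. Both $\beta$ and $N$ are $\Delta^{O(r)}$, and updating an account takes $O(\log(2T))$ operations. This gives the running time. ∎

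## C Proof of Theorem 3

Let $L=\lceil(\ln2n)^{1/r}\rceil$ and $k=L^{r-1}$. We change Algorithm 1 in three places.

1. Use the potential
$$\Phi=\sum_gw_g+\sum_c\sum_I\prod_{g\in I}w_g,$$
where $I$ ranges over the $k$-element subsets of $B_r(c)$ that are independent in $\Gamma$. The record of $c$ keeps copies of the main wealths in $B_r(c)$. Then $\partial\Phi/\partial w_g$ is positive and can be computed from the records in $B_r(g)$.
2. If some active wealths exceed $\beta e^L$ after an ordinary round, mark exactly one of these groups.
3. The level of $u$ is the largest $j\in\{1,\dots,r-1\}$ such that $B_j(u)$ contains at least $L^{j-1}$ marked groups. The shortlist $A_j(u)$ consists of the first $L^{j-1}$ of them. If there is no such $j$, then $u$ is free.

An independent set contains at most one active group. So $\Phi$ is affine in the active wealths, and it never increases, as in Lemma 2. Initially $\Phi\le2n\beta^k$.

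A marked group and all its neighbors cease to be free. This has two consequences. First, the marked groups form an independent set and their main wealths are frozen. If $B_r(c)$ contained $k$ of them, then $\Phi>\beta^ke^{Lk}\ge2n\beta^k$, a contradiction. Second, any group that crosses the threshold is either marked or adjacent to the group marked in that round. So main wealths are still at most $2\beta e^L$.

In the proof of Lemma 4, the shortlists at level $j$ now have size $L^{j-1}$, and $|M|<L^j$. The ratio is again at most $L$, so the lemma still holds. The regret calculation is unchanged. ∎

## D Proof of Theorem 4

### D.1 No local rule prevents a sweep

Let $\Gamma$ be a bipartite $D$-regular graph with $D=2h-1$. Let $E_k(v)$ be the set of edges with an endpoint at distance less than $k$ from $v$. Thus $E_1(v)$ is the set of edges at $v$.

A *rule* takes any set $J$ of edges and names one endpoint of each edge of $J$ as its *winner*. The rule has *depth $k$* if there is a side of the bipartition, called the deciders, with the following property: the winner of an edge depends only on $J\cap E_k(u)$, where $u$ is its decider endpoint. A vertex *sweeps* on $J$ if it meets at least $h$ edges of $J$ and wins all the edges of $J$ that it meets.

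**Lemma 5** (after Balliu et al., 2023). *Let $k\ge1$, and suppose that $\Gamma$ has girth greater than $2k+2$. For every rule of depth $k$, some vertex sweeps on some $J$.*

*Proof.* We use induction on $k$. Suppose that a rule of depth $k$ has no sweep.

Let $k=1$. Call an edge *losable* if its decider loses it on some $J$. Any $h$ edges at a decider include a losable one, since otherwise the decider would sweep on those edges. So every decider has at least $D-(h-1)=h$ losable edges. The two sides have equal size. Hence some non-decider $v$ has $h$ losable edges $u_1v,\dots,u_hv$.

Choose $J_i\subseteq E_1(u_i)$ on which $v$ wins $u_iv$. The sets $E_1(u_i)$ are pairwise disjoint, so $v$ sweeps on $\bigcup_iJ_i$. This is a contradiction.

Now let $k\ge2$. We define a new rule. For an edge $uv\in J$ with decider $u$, let $v$ win if it wins under the old rule on *some* $J'$ that agrees with $J$ on $E_{k-1}(v)$. Otherwise let $u$ win. The new rule has depth $k-1$, with the other side as deciders. It suffices to show that it has no sweep.

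If an old decider wins an edge under the new rule, it also wins under the old rule, as we see by taking $J'=J$. So old deciders never sweep.

Suppose that a vertex $v$ on the other side sweeps on $J$ under the new rule. Let its edges in $J$ be $u_iv$, with witnesses $J_i$. By the girth assumption, $E_{k+1}(v)$ forms a tree. The set $E_k(u_i)\setminus E_{k-1}(v)$ lies in the branch of this tree through $u_i$, so these sets are pairwise disjoint. There is therefore a single $J^*$ that agrees with $J$ on $E_{k-1}(v)$ and with each $J_i$ on $E_k(u_i)$. The vertex $v$ meets the same edges in $J^*$ as in $J$, and under the old rule it wins them all. This is a contradiction. ∎

### D.2 A graph with few color classes

We need a coloring in which vertices of the same color have disjoint balls of radius $r+1$. A greedy coloring may use about $D^{2r+2}$ colors, which would lose a factor of two in the exponent. The next construction uses only as many colors as a ball has vertices. It is based on the permutation action in the classical proof that free groups are residually finite.

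Let $W$ be the set of words of length at most $r+1$ over $\{1,\dots,D\}$ in which consecutive letters differ, including the empty word $\varnothing$. Put $Q=|W|$, so that $4\le Q\le2D^{r+1}$. Put $k=(2r+2)Q$.

**Lemma 6.** *There is a bipartite $D$-regular graph with girth greater than $2k+2$ and at most $\exp\big(16(r+1)D^{r+1}\ln D\big)$ vertices. It has a coloring with $Q$ colors in which distinct vertices of the same color have disjoint balls of radius $r+1$.*

*Proof.* Erdős and Sachs (1963) showed that for $D,\gamma\ge3$ there is a $D$-regular graph of girth at least $\gamma$ with at most $4D^\gamma$ vertices. Take $\gamma=2k+3$, and let $Y$ be the bipartite double cover of this graph. By König's theorem, the edges of $Y$ split into $D$ perfect matchings. Write $z^i$ for the partner of $z$ in the $i$-th matching.

For each letter $i$, define an involution $\sigma_i$ of $W$ as follows. If a word begins with $i$, delete that letter. Otherwise prepend $i$ if the word has length at most $r$, and leave it fixed if it has length $r+1$. For every word $i_1\cdots i_j\in W$,

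$$\sigma_{i_1}\cdots\sigma_{i_j}(\varnothing)=i_1\cdots i_j. \tag{3}$$

The vertices of our graph are the pairs $(z,\pi)$, where $z$ is a vertex of $Y$ and $\pi$ is a permutation of $W$. For each $i$, join $(z,\pi)$ to $(z^i,\pi\sigma_i)$. This graph covers $Y$. It is therefore bipartite and $D$-regular, with girth at least $\gamma$.

Give $(z,\pi)$ the color $\pi(\varnothing)$. Every vertex within distance $r+1$ of $(z,\pi)$ is reached by following the letters of some word $w\in W$. By (3), its color is $\pi(w)$. So all colors in a ball of radius $r+1$ are distinct. If the balls around two distinct vertices of the same color shared a vertex, the ball around that vertex would contain both, which is impossible.

There are at most $8D^\gamma Q!$ vertices. Using $\ln Q\le2(r+1)\ln D$ and $Q\ge4$, the logarithm of this number is at most

$$\ln8+\big(4(r+1)Q+3\big)\ln D+Q\ln Q\le8(r+1)Q\ln D\le16(r+1)D^{r+1}\ln D.\qquad∎$$

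### D.3 From a learner to a rule

Use the graph of Lemma 6 as the overlap graph, and call its sides left and right. Add isolated groups, which will never be active, to bring the total to $n$. All contexts are identical.

We may assume that the learner is deterministic. Given a randomized learner, replace each record by the function that maps each seed to the corresponding record, and predict the mean over seeds. The new learner is $r$-local. By convexity of the loss, its regret on any fixed sequence is at most the expected regret of the original.

**A contest on one edge.** Given an edge, make exactly its two endpoints active for $m$ consecutive rounds.

- For squared loss, take $m=1$. Choose the label $0$ if the prediction is at least $\frac12$, and the label $1$ otherwise. The regret to one of the two constants is at least $\delta=\frac14$.
- For absolute loss, consider uniformly random labels in $\{0,1\}$. The learner's expected loss is $m/2$. The better constant has expected loss $m/2-\frac12\mathbb E|\epsilon_1+\dots+\epsilon_m|$, where the $\epsilon_i$ are independent signs. By Khintchine's inequality, $\mathbb E|\sum_i\epsilon_i|\ge\sqrt{m/2}$. So some label string gives regret at least $\delta=\sqrt{m/8}$ to one of the constants. Use the lexicographically first such string.

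Declare the left endpoint the winner if the regret to the constant $0$ in these rounds is at least $\delta$. Otherwise declare the right endpoint the winner; the regret to the constant $1$ is then at least $\delta$.

Let $u$ be the left endpoint. Given the edge and the starting time, the whole contest is determined by the records in $B_{r+1}(u)$. It changes no other record.

**The schedule.** List the left vertices in a fixed order of nondecreasing color. Give each of them $D$ consecutive slots of $m$ rounds, one for each of its edges. Given a set $J$ of edges, hold a contest in the slot of each edge of $J$. In all other slots, no group is active. The times of the slots do not depend on $J$. This defines a sequence for every $J$, and its winners define a rule.

We claim that this rule has depth $k$, with the left vertices as deciders. Let $u$ be a left vertex with the $i$-th color, and put $k_i=1+(2r+2)(i-1)\le k$. We show by induction on $i$ that $J\cap E_{k_i}(u)$ determines both the contests in the slots of $u$ and the records in $B_{r+1}(u)$ at the end of those slots.

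Both are determined by $J\cap E_1(u)$ and by the records in $B_{r+1}(u)$ at the start of the slots. Consider one such record, that of $z$. Let $u'$ be the last left vertex before $u$ with $z\in B_{r+1}(u')$. If there is no such vertex, the record has its initial value. Otherwise it has the value that it had at the end of the slots of $u'$.

The vertex $u'$ does not depend on $J$, and it lies within distance $2r+2$ of $u$. By Lemma 6, its color $i'$ is strictly smaller than $i$. By induction, the record is determined by $J\cap E_{k_{i'}}(u')$. Since $E_{k_{i'}}(u')\subseteq E_{k_i}(u)$, the claim follows.

**Conclusion.** By Lemma 5, there is a set $J$ on which some group $g$ sweeps. Suppose that $g$ meets $b$ edges of $J$, so that $D/2\le b\le D$ and $T_g=bm$. Let $f$ be the constant $0$ if $g$ is on the left, and the constant $1$ if it is on the right. Each of the $b$ contests adds at least $\delta$ to the regret against this same $f$, and $g$ is active in no other round.

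For squared loss, $\mathrm{Reg}_g(f)\ge b/4\ge D/8$. For absolute loss,

$$\mathrm{Reg}_g(f)\ge b\sqrt{m/8}=\sqrt{bT_g/8}\ge\tfrac14\sqrt{DT_g}.\qquad∎$$

## E Proof of Corollary 2

**Upper bound.** By Lemma 1, two accounts played in proportion to their stakes have squared-loss regret at most $2\ln2$ against the two constants. Use this algorithm as each meta-expert. For $r\ge1$, Theorem 2 gives the second term of the minimum. For $r=0$, keep one account per group and play in proportion to the active stakes. The total wealth stays at most $n$, so the overhead is at most $2\ln n$.

For the first term, run a separate two-account learner for each possible active set, and store it in the record of one member of that set. This is $0$-local. Since $s=2$, each group lies in at most $\Delta+1$ possible active sets. Its regret is therefore at most $2(\Delta+1)\ln2$.

**Lower bound.** Let

$$X=\min\Big\{\Delta,\ \tfrac1{16}(\ln n/\ln\Delta)^{1/(r+1)}\Big\}.$$

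If $X<3$, a single round forces regret $\frac14\ge X/12$. Otherwise let $D$ be the largest odd integer that is at most $X$, so that $D\ge\max\{3,X/2\}$. Then

$$16(r+1)D^{r+1}\ln D\le(16D)^{r+1}\ln\Delta\le\ln n.$$

Theorem 4 now gives $V(n,\Delta,r)\ge D/8\ge X/16$. ∎
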